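# Nearly Shortest Trajectories with Few Iterations in Ascent Algorithms for Polyhedral L-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Murota, and Shioura (2015) showed that steepest ascent on a polyhedral L-concave function moves monotonically, along a shortest path, to the smallest maximizer above the initial vector. We ask how many iterations these properties cost for a local algorithm, one that moves monotonically and sees the function only along its trajectory. A local algorithm whose path is always shortest must follow the steepest ascent trajectory, and hence changes direction exponentially often on some minimum cost flow problems.

We show that this cost disappears if the path may be longer by a factor $1+\varepsilon$. For every polyhedral L-concave function with a maximizer, $n$ variables, and a known bound $N$ on the number of break hyperplanes, a number of iterations polynomial in $n$, $N$, and $1/\varepsilon$ suffices. For integral data, $O(n^3\varepsilon^{-1}\log^2(D+1))$ changes of direction suffice, where $D$ is the distance to the output. The exponent of $1/\varepsilon$ cannot be lowered.

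The computation between iterations is polynomial for the dual of the minimum cost flow problem, but exponential in $n$ in general. A second local algorithm, whose path is within a factor $n-1$ of the shortest, needs only a number of submodular function minimizations and step size computations polynomial in $n$ and $N$.

## 1 Introduction

The dual algorithms of Hassin [11] for minimum cost flows and of Chung and Tcha [4] for submodular flows are instances of steepest ascent for polyhedral L-concave functions. Fujishige, Murota, and Shioura [9] proved that this method, with minimal steepest directions, terminates finitely. They also proved that it increases the variables monotonically, outputs the smallest maximizer $\hat p$ above the initial vector $p^\circ$, and travels exactly the distance $D=\|\hat p-p^\circ\|_\infty$.

These properties matter most when the function is revealed only along the trajectory. In an ascending auction, prices cannot be lowered, demand is observed only at the current prices, and the length of the trajectory is the duration of the auction. The known bounds on the number of iterations of steepest ascent are, however, only pseudo-polynomial. For auctions with multiple units they are linear either in the prices or in the supply (see [19] and [5, Section 1.3]).

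In this paper we determine to what extent the properties in [9] are compatible with a polynomial number of iterations. We call an algorithm *local* if it moves monotonically and uses only what it has seen along its trajectory. There are three results.

First, an exactly shortest trajectory is exponentially expensive for every local algorithm. Such an algorithm must trace the steepest ascent trajectory, which can have $2^{n/2-1}$ straight segments. If length $(1+\varepsilon)D$ is allowed, $\Omega(1/\varepsilon)$ segments are still needed in dimension $O(\log(1/\varepsilon))$ (Theorems 3.1 and 3.2).

Second, monotonicity and the output $\hat p$ are inexpensive. If the function has $N\ge n$ break hyperplanes, a local algorithm reaches $\hat p$ in $O(n^3N^2\log N)$ iterations for arbitrary real data. It uses the same subroutines as steepest ascent (Theorem 4.1).

Third, and this is the main result, length $(1+\varepsilon)D$ is attainable by a local algorithm with a number of iterations polynomial in $n$ and $N$ and nearly linear in $1/\varepsilon$. For integral data, $O(n^3\varepsilon^{-1}\log^2(D+1))$ segments suffice, regardless of $N$ and of the slopes (Theorem 5.1). The internal computation of these algorithms is exponential in $n$. For the dual of the minimum cost flow problem we give a version with polynomially many arithmetic operations.

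Strongly polynomial cut canceling algorithms are known for minimum cost flows [6] and submodular flows [12]. They concern these explicit problems and do not address the length of the trajectory. Our steps use the excess-demand sets of Andersson, Andersson, and Talman [1], which Murota and Shioura [18] extended to L$^\natural$-convex functions.

Several other ideas are borrowed. Our bad instance is in the spirit of Zadeh's networks [21]. The gap rule in Section 4 comes from matrix scaling [14], and a similar rule gives weakly polynomial ascending-price algorithms for divisible goods [2]. The new ingredient there is a bound on the number of scales taken by the slopes of an L-concave function; see [10] for a related bound for set functions. Section 5 combines multiplicative weights [15] with the elimination of cones of candidate solutions, which Chen, Li, and Yannakakis [3] used for $\ell_\infty$-contractions. Their queries may be placed anywhere, whereas ours must lie on one monotone and nearly shortest path.

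Section 2 collects basic facts. Sections 3, 4, and 5 prove the three results in turn, and Section 6 treats L$^\natural$-concave functions and auctions.

## 2 Preliminaries on L-concave Functions

### 2.1 Definitions

Let $V$ be a set with $|V|=n\ge2$. We write $\|\cdot\|$ for the $\ell_\infty$-norm, $\max(a)$ for the largest component of a vector $a$, and $[a,b]$ for the box $\{p\mid a\le p\le b\}$. The characteristic vector of $X\subseteq V$ is $\chi_X$.

Throughout, $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ is a polyhedral L-concave function that has a maximizer. Thus $g$ is polyhedral concave, $g(p+\lambda\mathbf 1)=g(p)$ for all $\lambda\in\mathbb R$, and

$$g(p)+g(q)\le g(p\vee(q-\lambda\mathbf 1))+g((p+\lambda\mathbf 1)\wedge q)\qquad(\lambda\ge0).\tag{2.1}$$

We fix $p^\circ\in\operatorname{dom}g$, let $\hat p$ be the smallest maximizer with $\hat p\ge p^\circ$, and put $D=\|\hat p-p^\circ\|$. For $p\in\operatorname{dom}g$ let

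$$\sigma_p(X)=g'(p;\chi_X),\qquad \mu(p)=\max_{X\subseteq V}\sigma_p(X).$$

When $\sigma_p(X)$ is finite, $\bar c(p;\chi_X)$ denotes the supremum of the $\lambda$ with $g(p+\lambda\chi_X)=g(p)+\lambda\sigma_p(X)$.

We use the following facts from [17] and [16, Chapter 7]. The function $\sigma_p$ is supermodular, with $\sigma_p(\emptyset)=\sigma_p(V)=0$. The vector $p$ is a maximizer if and only if $\mu(p)=0$. The function $g'(p;\cdot)$ is the Lovász extension of $\sigma_p$, so concavity gives

$$g(p+d)\le g(p)+\int_0^\infty\sigma_p(\{i\mid d(i)>\lambda\})\,d\lambda\qquad(d\ge\mathbf 0).\tag{2.2}$$

Finally, the domains of linearity of $g$ are described by inequalities of the form $p(u)-p(v)\le\gamma$.

Hence there is a finite family of hyperplanes $p(u)-p(v)=\gamma$, called *walls*, such that $g$ is affine or identically $-\infty$ on each face of their arrangement. Here a *face* is a maximal set on which the sign ($+$, $0$, or $-$) of $p(u)-p(v)-\gamma$ is constant for every wall. Let $N\ge n$ be an upper bound on the number of walls.

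The function $\sigma_p$ depends only on the face of $p$. If $r$ lies in the closure of that face, then every supergradient at $p$ is a supergradient at $r$, so

$$\mu(r)\le\mu(p).\tag{2.3}$$

A set $X$ *splits* a wall if it contains exactly one of $u$ and $v$. A step of finite length $\bar c(p;\chi_X)$ ends on a wall split by $X$. A ray with direction $\chi_X$ meets each such wall at most once.

An instance $(g,p^\circ)$ is *integral* if $p^\circ$ and all wall constants $\gamma$ are integral. Then $\hat p$ is integral, and $\bar c(p;\chi_X)$ is a positive integer or $+\infty$ for integral $p$ (cf. [9, Section 4.4]). A *network function* is a function

$$g(p)=x^{\mathrm T}p+\sum_{(u,v)\in E}c(u,v)\min\{0,\,p(u)-p(v)+\gamma(u,v)\}$$

with $c\ge0$ and $x^{\mathrm T}\mathbf 1=0$, where parallel edges are allowed. It is the dual objective function of a minimum cost flow problem and has at most $|E|$ walls.

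### 2.2 Local Algorithms

We consider algorithms that trace a componentwise nondecreasing polygonal path $q(t)$ in $\operatorname{dom}g$, starting at $p^\circ$ and parametrized by $\ell_\infty$-length. A *segment* is a maximal straight piece of the path. An *iteration* is a move from $p$ to $p+\lambda\chi_X$ with $0<\lambda\le\bar c(p;\chi_X)$.

Such an algorithm is *local* if its path up to time $t$ does not change when $g$ is replaced by a function that agrees with $g$ on an open set containing $q([0,t))$. It may use unlimited memory and may be told $N$.

The steepest ascent algorithm takes the minimal maximizer $X$ of $\sigma_p$ and the step length $\bar c(p;\chi_X)$. It is local, and it ends at $\hat p$ with length $D$ [9, Theorems 4.7–4.9].

### 2.3 Stable Vectors

For $b\ge p^\circ$, let $y(b)$ be the smallest maximizer of $g$ on $[p^\circ,b]$, and put

$$\pi(t)=y(p^\circ+t\mathbf 1).$$

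A vector $p\ge p^\circ$ is *stable* if $y(p)=p$. The vectors $p^\circ$, $y(b)$, and $\hat p$ are stable.

A set $X$ is *admissible* at $p$ if $\sigma_p(Y)<\sigma_p(X)$ for all $Y\subsetneq X$. An *admissible step* is an iteration with a nonempty admissible set. It strictly increases $g$.

**Lemma 2.1.** *Let $p$ be stable.*

(i) *If $p\le b$, then $p\le y(b)$. In particular $p\le\hat p$, with equality if $p$ is a maximizer.*

(ii) *For $\lambda\ge0$, the vector $p^\circ\vee(p-\lambda\mathbf 1)$ is stable. Hence $y(b)\ge p-\lambda\mathbf 1$ whenever $b\ge p^\circ\vee(p-\lambda\mathbf 1)$.*

(iii) *An admissible step from $p$ leads to a stable vector.*

(iv) *If $p(i)>p^\circ(i)$ for all $i\in X$ and no wall split by $X$ contains $p$, then $X$ is admissible at $p$.*

*Proof.* (i) We have $g(p\vee y(b))\le g(y(b))$, so (2.1) gives $g(p\wedge y(b))\ge g(p)$. Stability forces $p\wedge y(b)=p$. For large $b$ we have $y(b)=\hat p$.

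(ii) Put $q=p^\circ\vee(p-\lambda\mathbf 1)$, and let $r\in[p^\circ,q]\cap\operatorname{dom}g$ with $r\ne q$. By (2.1),
$$g(r)+g(p)\le g(q)+g((r+\lambda\mathbf 1)\wedge p).$$
The last vector lies in $[p^\circ,p]$ and differs from $p$. Hence $g(r)<g(q)$. The second claim follows from (i).

(iii) Let $q=p+\lambda\chi_X$ be the new vector. By (i), $y(q)=p+d$ with $\mathbf 0\le d\le\lambda\chi_X$. If $d\ne\lambda\chi_X$, then (2.2) gives $g(p+d)<g(p)+\lambda\sigma_p(X)=g(q)$, a contradiction.

(iv) Let $\emptyset\ne Z\subseteq X$ and $r=p-\eta\chi_Z$ with $\eta>0$ small. Adding $\eta\chi_X$ changes neither the face of $p$ nor that of $r$, and the former lies in the closure of the latter. If $r\notin\operatorname{dom}g$, then $\sigma_p(X\setminus Z)=-\infty<\sigma_p(X)$. Otherwise $g$ is affine on that closure, and
$$\eta\,(\sigma_p(X\setminus Z)-\sigma_p(X))=g(r)-g(p)<0.\qquad\square$$

**Remark 2.2.** Let $p$ be stable and $b\ge p$. Define $\tilde g(\eta,q)=g(q)$ if $q-\eta\mathbf 1\in[p,b]$, and $\tilde g(\eta,q)=-\infty$ otherwise. This function is polyhedral L-concave with $n+1$ variables and at most $N+2n$ walls. Its smallest maximizer above $(0,p)$ is $(0,y(b))$. Admissible steps for $\tilde g$ starting from $(0,p)$ therefore never change $\eta$, and they are admissible steps for $g$. Thus a local algorithm that reaches $\hat p$ by admissible steps can also be used to move from $p$ to $y(b)$. □

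## 3 Algorithms with Shortest Trajectories

### 3.1 Rigidity

**Theorem 3.1.** *Let $\varepsilon\ge0$, and suppose that a local algorithm always ends at $\hat p$ with length at most $(1+\varepsilon)D$. Then its path satisfies*
$$\pi(t)-\varepsilon t\mathbf 1\le q(t)\le\pi(t)\qquad(0<t\le D).$$

*Proof.* Consider the constraints $(p-p^\circ)(u)-(p-p^\circ)(v)\le t$ for $u\ne v$. A vector $p\ge p^\circ$ satisfying them can be moved into $[p^\circ,p^\circ+t\mathbf 1]$ by subtracting a nonnegative multiple of $\mathbf 1$. So the smallest constrained maximizer above $p^\circ$ is $\pi(t)$. Let
$$g_t(p)=g(p)+M\sum_{u\ne v}\min\{0,\,t-(p-p^\circ)(u)+(p-p^\circ)(v)\},$$
where $M$ exceeds all components of an optimal Lagrange multiplier. The maximizers of $g_t$ are then exactly the constrained maximizers of $g$.

The function $g_t$ is polyhedral L-concave. It equals $g$ on the open set where all the constraints are strict, and this set contains $q([0,t))$. Hence on $g_t$ the algorithm is also at $q(t)$ at time $t$. From there it rises to $\pi(t)$ by time $(1+\varepsilon)t$. □

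For $\varepsilon=0$ the theorem shows that $\pi$ is the steepest ascent trajectory (cf. [13, 19] for functions on integer vectors). It also shows that no other trajectory is possible for a local algorithm that is always shortest.

### 3.2 A Bad Instance for All Local Algorithms

**Theorem 3.2.** *For each $k\ge1$ there is an integral network instance with $n=2k+2$ and $D=2^k$ that has the following property. Let $m$ be a power of two with $2\le m\le D$ and $\varepsilon m<1/2$. If a local algorithm satisfies the hypothesis of Theorem 3.1 on all integral network instances, then on this instance it uses at least*
$$m+(m/2-1)\log_2(D/m)$$
*segments. This gives $2^k$ segments for $\varepsilon=0$, and $\Omega(\varepsilon^{-1}\log(2\varepsilon D))$ segments for $1/D\le\varepsilon\le1/16$.*

*Proof.* The variables are $a_j,b_j$ for $0\le j\le k$, and $p^\circ=\mathbf 0$. Put $h_j=2^{k-j}$ and $d_j=a_j-b_j$. We maximize $\sum_jh_jd_j$ subject to $d_0\le2^k$ and
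$$a_j\le\min\{a_{j-1},\,b_{j-1}+h_j\},\qquad b_j\ge\max\{b_{j-1},\,a_{j-1}-h_j\}\qquad(1\le j\le k).\tag{3.1}$$
These constraints imply $d_j\le T_j(d_{j-1})$, where $T_j(d)=\min\{d,2h_j-d\}$.

Fix $t\in[0,2^k]$. Taking $a_0=t$, $b_0=0$, and equality in (3.1) gives a feasible point of $[\mathbf 0,t\mathbf 1]$. Its differences are $d_0^*=t$ and
$$d_j^*=T_j(d_{j-1}^*)=\operatorname{dist}(t,2h_j\mathbb Z)\qquad(j\ge1).$$

For any feasible point of this box, put $s_0=t-d_0\ge0$ and $s_j=T_j(d_{j-1})-d_j\ge0$. Since $T_j$ is 1-Lipschitz, induction gives $|d_j-d_j^*|\le\sum_{i\le j}s_i$, and hence $d_j-d_j^*\le-s_j+\sum_{i<j}s_i$. As $h_i-\sum_{j>i}h_j=1$, we obtain
$$\sum_jh_j(d_j-d_j^*)\le-\sum_js_j.$$
So every maximizer in the box has $d=d^*$. For $t=2^k$ the argument does not need the box, and therefore $D=2^k$.

Replace the constraints by exact penalties, as in the proof of Theorem 3.1. With a large enough coefficient this changes neither $\hat p$ nor $\pi(t)$ for integers $t\le2^k$, and it gives an integral network instance. For integral $t$, the functions $g_t$ also give integral network instances, with a common bound $N=O(n^2)$. Thus Theorem 3.1 applies at integral times.

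Let $h=h_j\le D/m$. At the times $t=0,h,2h,\dots,mh$, the value of $d_j$ on the path of the algorithm is within $\varepsilon mh<h/2$ of $d_j^*$. It is therefore alternately below and above $h/2$.

For $h=1$ this forces $m-1$ changes of direction in $(0,m)$. For each $h=2,4,\dots,D/m$ it forces $m/2-1$ changes in $(mh/2,mh)$. These intervals are disjoint. □

## 4 A Strongly Polynomial Ascent Algorithm

### 4.1 Algorithm

For $\alpha\ge0$ define
$$e_p(\alpha)=\max_{Y\subseteq V}\{\sigma_p(Y)-\alpha|Y|\},$$
and let $X(p,\alpha)$ be the minimal set attaining the maximum. This set is admissible at $p$. The function $e_p$ is convex and piecewise linear, and $e_p(0)=\mu(p)$. Its slopes lie in $\{-1,\dots,-(n-1)\}$ until it reaches zero.

Steepest ascent always uses $\alpha=0$. We instead place $\alpha$ far from the breakpoints of $e_p$.

**Gap Ascent Algorithm**

**Step 0:** Set $p:=p^\circ$.

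**Step 1:** If $\mu(p)=0$, output $p$ and stop.

**Step 2:** Let $[\alpha-\rho,\alpha+\rho]$ be a longest interval on which $e_p$ is affine and strictly decreasing. Set $X:=X(p,\alpha)$.

**Step 3:** While $X(p,\alpha)=X$, set $p:=p+\bar c(p;\chi_X)\chi_X$. Then go to Step 1. □

One pass through Steps 2 and 3 is a *round*. A round moves along one ray with positive slope, so it has at most $N$ iterations.

**Theorem 4.1.** *The gap ascent algorithm is local and uses only admissible steps. It ends at $\hat p$ after $O(n^3N\log N)$ rounds and $O(n^3N^2\log N)$ iterations, and its length is at most $(n-1)D$.*

An iteration needs one submodular function minimization and one value of $\bar c$. Step 2 needs $O(n)$ further minimizations, by the decomposition method of [8]. In particular, the algorithm runs in strongly polynomial time on the functions of Hassin and of Chung and Tcha.

### 4.2 Proof

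We first show that $\mu$ decreases geometrically, and then that it passes through only $O(N)$ scales.

**Lemma 4.2.** *Let $p$ and $q=p+\lambda\chi_X$ lie in $\operatorname{dom}g$, with $\lambda>0$. Let $\xi$ be the slope of $g$ in direction $\chi_X$ just before $q$. Then*
$$\sigma_q(Y)+\xi\le\sigma_p(X\cap Y)+\sigma_p(X\cup Y)\qquad(Y\subseteq V).$$

*Proof.* We may assume $\sigma_q(Y)>-\infty$. For small $\eta>0$, inequality (2.1) with shifts $\lambda$ and $\eta$ gives
$$g(p)+g(q+\eta\chi_Y)\le g(p+\eta\chi_{X\cap Y})+g(q+\eta\chi_{Y\setminus X}),$$
$$g(p)+g(q+\eta\chi_{Y\setminus X})\le g(q-\eta\chi_X)+g(p+\eta\chi_{X\cup Y}).$$
Add these and use $g(q+\eta\chi_Y)-g(q-\eta\chi_X)=\eta(\sigma_q(Y)+\xi)$. □

Put $\Phi(p)=\int_0^\infty e_p(\alpha)\,d\alpha$. The bounds on the slopes of $e_p$ give
$$\mu(p)^2/(2n)\le\Phi(p)\le\mu(p)^2/2.\tag{4.1}$$

**Lemma 4.3.** *If a round leads from $p$ to $q$, then $e_q\le e_p$ and $\Phi(q)\le(1-1/(4n^3))\Phi(p)$.*

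*Proof.* Consider one iteration of the round, from $r$ to $r'$, and apply Lemma 4.2 with $\xi=\sigma_r(X)$. For $\alpha'\ge\alpha$ we have $\sigma_r(X\cup Y)-\sigma_r(X)\le\alpha'|Y\setminus X|$, and so
$$\sigma_{r'}(Y)-\alpha'|Y|\le\sigma_r(X\cap Y)-\alpha'|X\cap Y|.$$
For $\alpha'\le\alpha$ we have $\sigma_r(X\cap Y)-\sigma_r(X)\le-\alpha'|X\setminus Y|$, and so
$$\sigma_{r'}(Y)-\alpha'|Y|\le\sigma_r(X\cup Y)-\alpha'|X\cup Y|.$$
Hence $e_{r'}\le e_r$.

At $p$, the set $X$ attains $e_p$ on the whole interval $[\alpha-\rho,\alpha+\rho]$. Comparing values at the two endpoints gives
$$\sigma_p(Z)-\alpha|Z|\le e_p(\alpha)-\rho\qquad\text{if }Z\subsetneq X\text{ or }Z\supsetneq X.$$
Let $Y=X(q,\alpha)\ne X$, and let $r$ be the iterate preceding $q$. The slope $\xi$ just before $q$ satisfies $\xi-\alpha|X|=e_r(\alpha)\ge e_q(\alpha)$. Lemma 4.2 for the whole round now gives $2e_q(\alpha)\le2e_p(\alpha)-\rho$.

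On the chosen interval, $e_p-e_q$ is thus nonnegative, concave, and at least $\rho/2$ at the midpoint. So $\Phi(p)-\Phi(q)\ge\rho^2/2$. The support of $e_p$ has length at most $2n\rho$, whence $\Phi(p)\le2n^3\rho^2$. □

For $\beta\ge0$ let $Q_\beta=\{p\in\operatorname{dom}g\mid\mu(p)\le\beta\}$. This set is nonempty and invariant under adding multiples of $\mathbf 1$.

**Lemma 4.4.** *For $p,q\in\operatorname{dom}g$, both $\mu(p\wedge q)$ and $\mu(p\vee q)$ are at most $\mu(p)+\mu(q)$. Moreover, $\operatorname{conv}Q_\beta\subseteq Q_{n^2\beta}$.*

*Proof.* Let $r=p\wedge q$ and $Y\subseteq V$. Put $Y_1=\{i\in Y\mid p(i)\le q(i)\}$ and $Y_2=Y\setminus Y_1$. For small $\eta>0$, supermodularity gives
$$g(r+\eta\chi_Y)+g(p)\le g(p+\eta\chi_{Y_1})+g(r+\eta\chi_{Y_2}),$$
$$g(r+\eta\chi_{Y_2})+g(q)\le g(q+\eta\chi_{Y_2})+g(r).$$
Hence $\sigma_r(Y)\le\mu(p)+\mu(q)$. For $p\vee q$, apply this to the function $p\mapsto g(-p)$ and use $-\chi_Y=\chi_{V\setminus Y}-\mathbf 1$.

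Now let $r\in\operatorname{conv}Q_\beta$. For each pair $i,j$ there is $q^{ij}\in Q_\beta$ with $q^{ij}(j)-q^{ij}(i)\le r(j)-r(i)$. After a shift we may assume $q^{ij}(i)=r(i)$. Then $r=\bigvee_i\bigwedge_jq^{ij}$, so $\mu(r)\le n^2\beta$. □

**Lemma 4.5.** *Let $p\in\operatorname{dom}g$. Suppose that, for every wall, some point of $Q_\beta$ has the same sign as $p$. Then $\mu(p)\le3Nn^4\beta$.*

*Proof.* Let $A$ be the intersection of the walls containing $Q_\beta$, with $A=\mathbb R^V$ if there are none. Then $p\in A$. Regard these walls as edges on $V$, and call the connected components *blocks*. The space $A$ is a translate of the span of the vectors $\chi_B$, where $B$ is a block. Call a face a *chamber* if it is a relatively open subset of $A$.

No other wall contains $\operatorname{conv}Q_\beta$, so some $r_0\in\operatorname{conv}Q_\beta$ lies in a chamber $C_0$. We have $\mu(C_0)\le n^2\beta$ by Lemma 4.4.

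Join a generic point of $C_0$ to $p$. The open segment passes through chambers $C_0,\dots,C_l\subseteq\operatorname{dom}g$ with $l\le N$, crossing one hyperplane of $A$ at a time, and $p$ lies in the closure of $C_l$. Each sign of each $C_j$ is a sign of $r_0$ or of $p$, and hence occurs in $Q_\beta$.

**Claim:** $|\sigma_{C_j}(B)|\le n^4\beta$ for every $j$ and every block $B$.

[Proof of Claim] Since $g$ is affine on $C_j$, the values $\sigma_{C_j}(B)$ sum to zero over the blocks. It therefore suffices to prove $\sigma_{C_j}(B)\le n^3\beta$ for $B\ne V$.

Fix $a\in C_j$. Write each wall split by $B$ as $q(u)-q(v)=\gamma$ with $u\in B$, and say that $q$ is *below* it if $q(u)-q(v)<\gamma$.

For a block $B'\ne B$, the walls joining $B$ and $B'$ are parallel within $A$. Apply the sign condition to the nearest one that $a$ is below, if there is one. This gives $q^{B'}\in Q_\beta$ that is below every such wall that $a$ is below. Shift $q^{B'}$ so that it agrees with $a$ on $B$, and put $r=\bigvee_{B'}q^{B'}$.

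Then $r\in A$ and $\mu(r)\le n\beta$, and $r$ is below every wall split by $B$ that $a$ is below. Moving $r$ slightly toward $r_0$ preserves the last property and yields a point of a chamber $C$. By Lemma 4.4, $\mu(C)\le n^3\beta$.

Follow a generic segment from $C$ to $C_j$. Crossing a wall not split by $B$ does not change the slope in direction $\chi_B$, because $\chi_B$ is parallel to that wall. Walls split by $B$ are crossed only from below, and by concavity such a crossing cannot increase the slope. Hence $\sigma_{C_j}(B)\le\sigma_C(B)\le n^3\beta$. [End of Claim]

Let $r$ now be the crossing point between $C_{j-1}$ and $C_j$. Choose a block $B$ with $r+\eta\chi_B\in C_j$ and $r-\eta\chi_B\in C_{j-1}$ for small $\eta>0$. Then $\sigma_r(B)=\sigma_{C_j}(B)$ and $\sigma_r(V\setminus B)=-\sigma_{C_{j-1}}(B)$. Lemma 4.2 and two applications of supermodularity give
$$\begin{aligned}
\sigma_{C_j}(Y)+\sigma_r(B)+\sigma_r(V\setminus B)&\le\sigma_r(B\cap Y)+\sigma_r(B\cup Y)+\sigma_r(V\setminus B)\\
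&\le\sigma_r(B\cap Y)+\sigma_r(Y\setminus B)\le\sigma_r(Y).
\end{aligned}$$
By the Claim and (2.3), $\mu(C_j)\le\mu(C_{j-1})+2n^4\beta$. Therefore
$$\mu(p)\le\mu(C_l)\le n^2\beta+2Nn^4\beta.\qquad\square$$

*Proof of Theorem 4.1.* Let $\Sigma(\beta)$ be the set of pairs (wall, sign) that occur in $Q_\beta$. It grows with $\beta$ and has at most $3N$ elements. By Lemma 4.5, $\mu(p)>3Nn^4\mu(q)$ implies $\Sigma(\mu(q))\subsetneq\Sigma(\mu(p))$.

By Lemma 4.3 and (4.1), such a drop occurs within every $O(n^3\log N)$ rounds. This bounds the number of rounds. The output is $\hat p$ by Lemma 2.1. The length is at most $\|\hat p-p^\circ\|_1$, which is at most $(n-1)D$ because some component of $\hat p-p^\circ$ is zero. □

## 5 Algorithms with Nearly Shortest Trajectories

### 5.1 Main Theorem

**Theorem 5.1.** *Let $0<\varepsilon\le1$. In each of the following cases there is a local algorithm that uses only admissible steps, ends at $\hat p$, and has length at most $(1+\varepsilon)D$.*

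(i) *For arbitrary $g$, with $N$ given, it uses $O(n^6N^4\varepsilon^{-1}\log^3(N/\varepsilon))$ iterations.*

(ii) *For integral instances, it uses $O(n^3\varepsilon^{-1}\log^2(D+1))$ segments, all of integral length.*

(iii) *For network functions, with $N$ given, it uses $O(nN^2\varepsilon^{-1}\log n)$ segments and a number of arithmetic operations polynomial in $N$ and $1/\varepsilon$.*

By Theorem 3.2 with $k=\lceil\log_2(1/\varepsilon)\rceil$, no bound polynomial in $n$, $N$, and $\log D$ can have a smaller exponent of $1/\varepsilon$.

We derive the theorem in Section 5.5 from the following version with a prescribed radius.

**Proposition 5.2.** *Let $R>0$ be given, with $R$ integral in case (ii). A local algorithm can move from $p^\circ$ to $\pi(R)$ by admissible steps, with length at most $\|\pi(R)-p^\circ\|+\varepsilon R$. In the three cases it uses, respectively:*

(i) *$O(n^6N^3\varepsilon^{-1}\log^2(N/\varepsilon))$ iterations;*

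(ii) *$O(n^3\varepsilon^{-1}\log(R+1))$ segments of integral length;*

(iii) *$O(nN/\varepsilon)$ segments and a number of arithmetic operations polynomial in $N$ and $1/\varepsilon$.*

### 5.2 Algorithm

We first treat cases (i) and (ii). By Remark 2.2 we may assume that $D\le R$, so that $\pi(R)=\hat p$.

The distance to $\hat p$ falls at unit rate exactly when all coordinates maximizing $\hat p-p$ move. The algorithm keeps weighted guesses of $\hat p$ and assigns a delay to each coordinate. The delays are short enough that an average guess loses little time. They are also long enough that every moving coordinate is a maximizing coordinate for a substantial weight of guesses. If that coordinate is blocked, all those guesses are refuted.

The guesses form the grid $\mathcal C=p^\circ+(R/M)\{0,\dots,M\}^V$. Put
$$L=n\ln(M+1),\qquad\tau=\frac{\varepsilon}{12n},\qquad K=\left\lfloor\frac{84nL}{\varepsilon}\right\rfloor+1.$$
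The grid size $M$, the phase duration $\delta$, the tolerance $\theta$, and the overhead $\kappa$ are chosen as follows.

- In case (i), $M$ is the least positive integer with $1+3n^2(N+1)K\le\varepsilon M/4$, so that $L=O(n\log(N/\varepsilon))$. We set $\theta=R/M$, $\kappa=3n^2(N+1)\theta$, and $\delta=\varepsilon R/(12L)$.
- In case (ii), $M=R$, $\theta=\kappa=0$, and $\delta=\lfloor\varepsilon R/(12L)\rfloor$. If $\delta=0$, then steepest ascent needs at most $R<12L/\varepsilon$ iterations and proves the proposition. So we assume $\delta\ge1$.

In both cases
$$\frac{\varepsilon R}{24L}\le\delta\le\frac{\varepsilon R}{12L},\qquad\theta+K\kappa\le\frac{\varepsilon R}{4},\tag{5.1}$$
and some $c^*\in\mathcal C$ satisfies $\hat p\le c^*\le\hat p+\theta\mathbf 1$.

For a current vector $p$ and delays $z\in[0,\delta]^V$, the *planned path* is
$$b(t)=p+t\mathbf 1-(z\wedge t\mathbf 1)\qquad(0\le t\le\delta).$$
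Thus coordinate $i$ starts to rise at time $z(i)$. In case (ii), all delays and times are integers. The next lemma, proved in Section 5.3, describes how the plan is followed.

**Lemma 5.3.** *Let $p$ be stable. There is a local procedure that moves by admissible steps to a vector $q$ and returns a time $t\in[0,\delta]$. Its length is at most $t+\kappa$, we have $q\ge b(t)-\kappa\mathbf 1$, and it ends with one of the following outcomes.*

(a) *$q=\hat p$.*

(b) *$t=\delta$.*

(c) *It reports $i\in V$ such that, for some $t'\in[0,\delta]$ and $b=b(t')$, we have $\max(\hat p-b)\ge0$ and $y(b)(i)<b(i)-\theta$.*

*It uses $O(n^4N^3\log N)$ iterations in case (i), and at most $n$ segments in case (ii).*

**Weighted Delay Algorithm**

**Step 0:** Set $p:=p^\circ$ and $w(c):=1$ for all $c\in\mathcal C$.

**Step 1:** Let $W=\sum_cw(c)$. Choose $z\in[0,\delta]^V$, integral in case (ii), that minimizes
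$$\sum_{c\in\mathcal C}w(c)\max(c-p+z)-\tau W\sum_{i\in V}z(i).$$

**Step 2:** Run the procedure of Lemma 5.3 to obtain $q$ and $t$.

**Step 3:** Multiply each $w(c)$ by $1+\ell(c)/\delta$, where
$$\ell(c)=\max(c-p+(z\wedge t\mathbf 1))-\max(c-p)\in[0,\delta].$$
If an element $i$ was reported, set $w(c):=0$ on
$$S_i=\{c\in\mathcal C\mid(c-p+z)(i)=\max(c-p+z)\}.$$

**Step 4:** If the outcome was (a), output $q$ and stop. Otherwise set $p:=q$ and go to Step 1. □

One pass through Steps 1–4 is a *phase*.

### 5.3 Proof

*Proof of Lemma 5.3.* The procedure starts with $t=0$ and $q=p$. It stops with (a) as soon as $\mu(q)=0$, and otherwise with (b) as soon as $t=\delta$. At any other moment let $X=\{i\mid z(i)\le t\}$. If $X=\emptyset$, time advances without a move. At most $n$ nonempty sets $X$ occur. All vectors visited are stable by Lemma 2.1 (iii).

[Case (ii)] We maintain $q=b(t)$. If $X$ is admissible at $q$, we move to $q+\chi_X$ and increase $t$ by one.

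Otherwise some $Y\subsetneq X$ maximizes $\sigma_q$ among the subsets of $X$, and we report any $i\in X\setminus Y$. To verify (c), let $b=b(t+1)=q+\chi_X$. We have $y(b)\in[q,b]$, so (2.2) and integrality give
$$g(y(b))\le g(q)+\sigma_q(Y)=g(q+\chi_Y).$$
Hence $y(b)\le q+\chi_Y$, and $y(b)(i)<b(i)$. Also $\max(\hat p-b)\ge0$, because $q\le\hat p$ are distinct integral vectors.

[Case (i)] We maintain $b(t)-\theta\mathbf 1\le q\le b(t)$. Let $t^+$ be the smallest number in $\{z(i)\mid i\in V\}\cup\{\delta\}$ that exceeds $t$. If $X$ is admissible at $q$, we move along $\chi_X$ by $\min\{\bar c(q;\chi_X),t^+-t\}$ and advance $t$ by the same amount. There are at most $N+1$ such iterations for each $X$.

If $X$ is not admissible, we make a *correction*. We set $t:=\min\{t+2\theta,t^+\}$ and move to $q:=y(b(t))$ by Theorem 4.1 and Remark 2.2. If neither (a) nor (b) applies and $q(i)<b(t)(i)-\theta$ for some $i$, we report $i$. In that event $\max(\hat p-b(t))>0$, since otherwise $q=\hat p$. Thus (c) holds.

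A correction starts within distance $3\theta$ of the new $b(t)$. It therefore has length at most $3n\theta$ and ends with $q\ge b(t)-3\theta\mathbf 1$.

It remains to count the corrections for a fixed $X$. If the procedure continues with $X$ after a correction, then that correction advanced $t$ by $2\theta$. It raised every coordinate in $X$ by at least $\theta$ and left the others unchanged. By Lemma 2.1 (iv), each correction after the first therefore starts on a wall split by $X$. These walls are distinct, since all coordinates in $X$ strictly increase from one starting point to the next.

So there are at most $n(N+1)$ corrections in all. Their total length is at most $\kappa$, and each takes $O(n^3N^2\log N)$ iterations. □

**Lemma 5.4.** *In each phase the following hold, where $w$ denotes the weights in Step 1.*

(1) *$\sum_cw(c)\ell(c)\le n\tau tW$.*

(2) *If $i$ is reported, then $w(S_i)\ge\tau W$ and $c^*\notin S_i$.*

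*Proof.* (1) Put $z'=z-(z\wedge t\mathbf 1)$. Every vector $a$ satisfies
$$\max(a+(z\wedge t\mathbf 1))+\max(a+z')\le\max(a)+\max(a+z).$$
Indeed, let $u$ and $v$ attain the two maxima on the left. The left side is at most $(a+z)(u)+a(v)$ if $z(v)\le t$, and at most $a(u)+(a+z)(v)$ otherwise.

Thus $\ell(c)\le\max(c-p+z)-\max(c-p+z')$. Comparing $z$ with $z'$ in Step 1 gives
$$\sum_cw(c)\ell(c)\le\tau W\sum_i(z-z')(i)\le n\tau tW.$$

(2) Take $t'$ and $b$ from outcome (c). Since $y(b)\ge p$, we have $b(i)>p(i)$, so $z(i)<t'\le\delta$.

Increase $z(i)$ by $\eta$, where $\eta>0$ is small in case (i) and $\eta=1$ in case (ii). The objective in Step 1 changes by $\eta(w(S_i)-\tau W)$. This change is nonnegative, which proves the first claim.

Put $\lambda=\max(\hat p-b)\ge0$. Lemma 2.1 (ii) gives $\hat p\le y(b)+\lambda\mathbf 1$. Hence
$$(c^*-b)(i)\le y(b)(i)+\lambda+\theta-b(i)<\lambda\le\max(c^*-b).$$
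Adding $t'$ to both sides and using $z(i)<t'$, we obtain
$$(c^*-p+z)(i)<\max(c^*-p+(z\wedge t'\mathbf 1))\le\max(c^*-p+z).\qquad\square$$

*Proof of Proposition 5.2 (i) and (ii).* Consider the first $K$ phases, or all phases if there are fewer. Let $T$ be the sum of their times $t$, let $\Lambda$ be the sum of their values $\ell(c^*)$, and let $F$ be the number of outcomes (c).

By Lemma 5.4, a phase multiplies $W$ by at most $1+n\tau t/\delta$. With outcome (c), it multiplies $W$ by at most $1+n\tau t/\delta-\tau$. The weight of $c^*$ is never set to zero, and $1+x\ge2^x$ on $[0,1]$. Since $W=e^L$ initially, comparing the final values of $w(c^*)$ and $W$ gives
$$(\ln2)\Lambda/\delta+\tau F\le L+n\tau T/\delta.\tag{5.2}$$
By (5.1), it follows that $\Lambda\le\frac32(\delta L+n\tau T)\le\varepsilon(R+T)/8$.

In each phase,
$$\max(c^*-q)\le\max(c^*-b(t))+\kappa=\max(c^*-p)+\ell(c^*)-t+\kappa.$$
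The quantity $\max(c^*-p)$ starts at no more than $D+\theta$. It stays nonnegative because $p\le\hat p\le c^*$. Summing over the phases yields
$$T\le D+\theta+K\kappa+\Lambda\le D+\frac{\varepsilon R}{4}+\frac{\varepsilon(R+T)}{8}.$$
As $D\le R$ and $\varepsilon\le1$, this gives $T\le2R$, and then $T\le D+5\varepsilon R/8$. The length of these phases is therefore at most $T+K\kappa\le D+\varepsilon R$.

The number of outcomes (b) is at most $T/\delta\le48L/\varepsilon\le24nL/\varepsilon$. By (5.2),
$$F\le L/\tau+nT/\delta\le60nL/\varepsilon.$$
These two numbers add up to less than $K$, so outcome (a) occurs within $K$ phases. The stated bounds follow from Lemma 5.3. □

### 5.4 Network Functions

For a network function the guesses are unnecessary, because each edge can be learned when its wall is met.

*Proof of Proposition 5.2 (iii).* Write $g$ as an affine function minus a sum of terms $\omega|p(u)-p(v)-\gamma|$ with $\omega>0$, taken over distinct walls. At a visited point $p$, the value
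$$\sigma_p(\{u,v\})-\sigma_p(\{u\})-\sigma_p(\{v\})$$
equals $2\omega$ if such a wall for $u,v$ contains $p$, and zero otherwise. So each term is revealed when its wall is met.

Every other term coincides with one affine function near the whole trajectory traced so far. Replacing those terms by these affine functions gives a known network function $\tilde g$ that agrees with $g$ near the trajectory.

Put $\delta=\varepsilon R/(N+1)$. In a phase starting at $p$, let $b=(p+\delta\mathbf 1)\wedge(p^\circ+R\mathbf 1)$, and compute the smallest maximizer $\tilde y$ of $\tilde g$ on $[p,b]$. This takes one minimum cost flow computation and one shortest path computation, hence strongly polynomial time [20].

If $\tilde y=p$, stop. Otherwise follow the path
$$p\vee(\tilde y-(\delta-t)\mathbf 1)\qquad(0\le t\le\delta),$$
which has at most $n$ segments. Interrupt the phase if a new wall is met.

The proof of Lemma 2.1 (ii), applied to $\tilde g$ with initial vector $p$, shows that all points of this path are stable for $\tilde g$. If $q+\eta\chi_X$ is stable for small $\eta>0$, then $X$ is admissible at $q$. The steps are thus admissible for $\tilde g$, and hence for $g$.

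If no new wall is met, then $g=\tilde g$ near $\tilde y$. So $\tilde y$ maximizes $g$ on $[p,b]$ and, being stable, equals $y(b)$. Lemma 2.1 (ii), applied to the stable vector $\pi(R)$, shows that the distance to $\pi(R)$ has fallen by $\delta$ or has become zero. In particular, the algorithm stops only at $\pi(R)$.

At most $N$ phases are interrupted. Hence there are $O(N/\varepsilon)$ phases, and their total length is at most $\|\pi(R)-p^\circ\|+(N+1)\delta$. □

### 5.5 Removing the Radius

*Proof of Theorem 5.1.* Start at $\pi(0)$ and alternate the following two moves until a maximizer is reached.

1. Perform one steepest ascent iteration. It follows $\pi$ [9, Lemma 4.14 (v)] and ends at some $\pi(t)$.
2. Apply Proposition 5.2 with initial vector $\pi(t)$, radius $t$, and accuracy $\varepsilon/2$.

Since $\pi(t)\le\pi(2t)\le\pi(t)+t\mathbf 1\le p^\circ+2t\mathbf 1$, the second move ends at $\pi(2t)$. Its length is at most $\min\{2t,D\}-t+\varepsilon t/2$.

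The radii $t_1,t_2,\dots$ satisfy $t_{j+1}>2t_j$ and $t_j<D$. So the total length is at most
$$D+\frac{\varepsilon}{2}\sum_jt_j\le(1+\varepsilon)D.$$
In case (ii) the radii are positive integers, and there are $O(\log(D+1))$ of them.

For cases (i) and (iii) we show that there are $O(N\log n)$ radii. Translate so that $p^\circ=\mathbf 0$. It suffices to find, for each radius $t$, a wall whose constant satisfies $|\gamma|\le t\le n|\gamma|$.

Let $X$ be the set used in the steepest ascent iteration ending at $\pi(t)$. Take an interior point $\pi(t')$ of that iteration lying on no wall split by $X$. Regard the walls through $\pi(t')$ as edges on $V$. They all contain $\pi(t)$, and each connected component $B$ lies inside or outside $X$.

Every component contains a coordinate with value $0$ or $t'$. Otherwise the points $\pi(t')\pm\eta\chi_B$ would lie, for small $\eta>0$, in the box $[\mathbf 0,t'\mathbf 1]$ and in the face of $\pi(t')$. Both would be maximizers on the box, contrary to the minimality of $\pi(t')$.

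Coordinates in $X$ are positive, and those outside $X$ are less than $t'$. So a component inside $X$ contains the value $t'$, and a component outside $X$ contains the value $0$. At $\pi(t)$, a wall split by $X$ joins one component of each kind.

Hence a path of at most $n-1$ walls through $\pi(t)$ leads from a coordinate with value $t$ to one with value $0$. Their constants have absolute value at most $t$ and, with suitable signs, sum to $t$. The one of largest absolute value is as required. □

**Remark 5.5.** The grid $\mathcal C$ has exponentially many points in $n$. Parts (i) and (ii) of Theorem 5.1 therefore bound the moves of the algorithm and not its running time. The method of [3] has the same limitation, and the contraction problem has since been solved in polynomial time (see [7]). We do not know whether (i) and (ii) can be attained in polynomial time for all polyhedral L-concave functions. □

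## 6 L$^\natural$-concave Functions and Ascending Auctions

A polyhedral function $g$ is L$^\natural$-concave if $(\eta,p)\mapsto g(p-\eta\mathbf 1)$ is L-concave. Under this lifting, 0-1 directions correspond to directions $\pm\chi_X$. The distance $D$ becomes
$$\min\{\|p-p^\circ\|_\infty^++\|p-p^\circ\|_\infty^-\mid p\in\arg\max g\},$$
where $\|a\|_\infty^\pm=\max\{0,\max(\pm a)\}$ [9, Section 5]. Theorems 4.1 and 5.1 (i), (ii) thus carry over to polyhedral L$^\natural$-concave functions with a maximizer. The path then uses directions $\pm\chi_X$, and its length is the sum of the step lengths.

Consider finally an auction with $n$ types of goods, several units of each, and bidders with nondecreasing, integer-valued, strong gross substitutes valuations. The equilibrium prices are the minimizers of the Lyapunov function, which is integral and L$^\natural$-convex on $\mathbb R_+^n$ (see [16, 18]).

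Starting from zero prices, the extra coordinate of the lifting never moves, and $\hat p$ corresponds to the minimal equilibrium price vector $p^*$. At integral prices, the nonempty admissible sets of goods are the excess-demand sets of [18]. Theorem 5.1 (ii) gives the following.

**Corollary 6.1.** *For such a market and $0<\varepsilon\le1$, there is an ascending auction that raises prices only on excess-demand sets and reaches $p^*$ after at most $(1+\varepsilon)\|p^*\|_\infty$ unit increments. It changes the set of goods whose prices are rising only*
$$O\!\left(n^3\varepsilon^{-1}\log^2(\|p^*\|_\infty+1)\right)$$
*times, regardless of the numbers of units and bidders. The auctioneer's computation may be exponential in $n$.*
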